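# Which Belief States Have a Belief Base? Infinite Priority Graphs over a Countable Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority graphs are prioritised belief bases that induce a plausibility order on possible worlds. Over a finite language they induce every preorder on valuations. We determine what they induce over a countably infinite language, when graphs may be infinite and priorities need not be well-founded. A preference model is induced by a priority graph exactly when its relation is $G_\delta$ in the topology generated by the sentences. If a total preorder on the models of a theory is induced by some graph, it is induced by a linear one. If the preorder is also well-founded, a single infinite sequence of lexicographic revisions induces it. Such sequences generate every AGM revision of a consistent theory, whereas well-founded graphs miss an instance of Dalal's revision. Liu's representation theorem, in which the valuation may be chosen, holds for frames of size at most $\aleph_1$ and is independent of ZFC for frames of size continuum. Finally, one natural or restrained revision can turn a belief state that has a priority graph into one that has none.

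## Introduction

In the tradition of Alchourrón, Gärdenfors and Makinson (1985), or AGM, the way an agent revises her beliefs is described by a plausibility order on possible worlds. The theory of belief bases (Hansson 1992; Nebel 1992) starts instead from sentences that she holds explicitly, some with priority over others. The priority graphs of Liu (2011), or P-graphs, link the two descriptions by lifting an order on sentences to an order on worlds.

Souza, Moreira and Vieira (2019) use this link to study iterated revision. Their definitions allow countably many propositional symbols, any set of sentences as a base, and any strict partial order as its priority relation. They require well-foundedness of the order on worlds, but not of the order on sentences. However, the translation from models to graphs on which they rely is a result about finite models. This leaves a question: under these definitions, which belief states have a belief base?

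We answer it. A model is induced by a P-graph if and only if its relation is a countable intersection of open sets (Theorem 8). The construction uses infinite regresses of priority, in which every sentence is outranked by another. The simplest such graph records an infinite sequence of lexicographic revisions, and we call it a *stream*. Three groups of results follow.

1. When the valuation may be chosen freely, all frames of a given infinite size have a P-graph exactly when a classical property of abstract rectangles holds at that size. It holds at $\aleph_1$ and is independent of ZFC at the continuum (Theorem 9 and Corollary 10).
2. On the models of a theory, a total preorder that has a P-graph has a linear one (Theorem 12). Among the well-founded total preorders on such sets, we identify those that have a stream and those that have a well-founded graph (Theorems 14 and 15). Every AGM revision of a consistent theory is generated by a stream, but not always by a well-founded graph (Theorems 16 and 17).
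3. Having a P-graph is always preserved by lexicographic revision. Natural revision preserves it on total preference models but not in general. Restrained revision can destroy it even on a total preference model (Corollary 21).

The next section fixes the definitions. We then prove the general characterisation and go on to total preorders and AGM revision. Section **Negative Results** contains the impossibility theorems. We close with related work and two open questions.

## Background

Throughout, $P=\{p_0,p_1,\dots\}$ is countably infinite, $\mathcal L_0(P)$ is its propositional language, and $\Omega=2^P$ is the set of valuations. A sentence *favours* a world $w$ over $w'$ if it is true at $w$ and false at $w'$. It *separates* two worlds if it favours one over the other. Two worlds are *distinguishable* if some sentence, equivalently some literal, separates them.

**Definition 1** (Liu 2011; Souza, Moreira and Vieira 2019). A *P-graph* is a pair $G=\langle\Phi,\prec\rangle$, where $\prec$ is a strict partial order on a set $\Phi\subseteq\mathcal L_0(P)$ of *nodes*. We put $w\le_G w'$ iff every node $\varphi$ that favours $w'$ over $w$ is *overridden*, meaning that some node $\psi\prec\varphi$ favours $w$ over $w'$.

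We call $G$ *well-founded* or *linear* if $\prec$ is so, and *flat* if $\prec$ is empty. The relation $\le_G$ is always reflexive. It is transitive when $G$ is well-founded (Andréka, Ryan and Schobbens 2002), and may or may not be transitive otherwise.

**Definition 2.** A *model* is a triple $M=\langle W,\le,v\rangle$, where $\le$ is a reflexive relation on a non-empty set $W$ and $v:P\to2^W$. The model is

- a *preference model* if $\le$ is transitive and its strict part $<$ is well-founded;
- *total* if any two worlds are comparable;
- *compact* if $W$ is the set of all valuations that satisfy some theory, with the evident $v$;
- *representable* if it is *induced* by some P-graph $G$, that is, if $\le$ equals $\le_G$ on $W$.

We write $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$, and call such sets *definable*. The set $\mathit{Min}_\le A$ consists of the members of $A$ that have no member of $A$ strictly below them. The *spheres* of a total preference model are the sets $S_w=\{u:u\le w\}$. Its *levels* are the classes of the indifference relation ${\le}\cap{\ge}$.

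The definable sets form a countable base for a topology on $W$, and $W\times W$ carries the product topology. A set is $G_\delta$ if it is a countable intersection of open sets, and $F_\sigma$ if its complement is $G_\delta$. In a compact model, $W$ is a compact metrisable space whose clopen sets are the definable ones. We use two classical theorems (Kechris 1995).

- *Baire's theorem.* In a non-empty compact metrisable space, any two dense $G_\delta$ sets meet. In particular, a countable dense subset of Cantor space is not $G_\delta$.
- *The boundedness theorem* (Theorem 31.1 there). A well-founded analytic relation on a Polish space has countable rank. This applies to $F_\sigma$ relations on compact metrisable spaces.

Lexicographic revision by $\theta$ is implemented on a P-graph by giving $\theta$ priority over all existing nodes. Doing this infinitely often, starting from the empty graph, produces the following object.

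**Definition 3.** A *stream* is a P-graph with distinct nodes $\theta_0,\theta_1,\dots$ such that $\theta_m\prec\theta_n$ iff $m>n$.

For a stream $G$, we have $w<_Gw'$ exactly when $w$ is strictly preferred to $w'$ after all but finitely many of the revisions. Well-founded graphs behave differently, because a first separating node is always available.

**Fact 4.** *Let $G$ be well-founded and let $\lhd$ be a well-order extending $\prec$. If $w\le_Gw'$ and some node separates $w$ and $w'$, then the $\lhd$-first such node favours $w$. Hence, if $\le_G$ is total, it is the lexicographic order determined by $\lhd$.*

*Proof.* The first separating node cannot be overridden. Worlds that no node separates are tied. ∎

## Models Induced by Priority Graphs

Our constructions produce lists of sentences with repetitions, whereas the nodes of a P-graph form a set. We can remove the repetitions without resorting to equivalent copies of a sentence.

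**Fact 5.** *For every countable family $(\theta_i)$ of sentences, there is a family $(\theta'_i)$ of pairwise non-equivalent sentences such that each valuation gives $\theta_i$ and $\theta_i'$ different values for at most one $i$.*

*Proof.* Index the family by natural numbers. For $k>i$, let $\delta_{i,k}=\neg p_0\wedge\dots\wedge\neg p_{i-1}\wedge p_i\wedge p_k$. For fixed $i$, the sentences $\theta_i\leftrightarrow\neg\delta_{i,k}$ are pairwise non-equivalent. Let $\theta_i'$ be one of them that is not equivalent to any earlier $\theta'_j$. Sentences $\delta_{i,k}$ with different first indices are mutually inconsistent, which gives the claim. ∎

When infinitely many nodes of a stream separate two worlds, all that matters is which of the two is favoured infinitely often.

**Definition 6.** Let $R$ be a total relation on $W$, not necessarily transitive, that contains all pairs of indistinguishable worlds. A *schedule* for $R$ is a sequence of sentences such that, for distinguishable $w$ and $w'$, we have $wRw'$ iff infinitely many terms favour $w$ over $w'$.

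**Proposition 7.** *If each relation in a non-empty countable family $(R_i)$ has a schedule, then $\bigcap_iR_i$ is induced by a disjoint union of streams, one for each $i$, with pairwise non-equivalent nodes.*

*Proof.* Apply Fact 5 to the terms of all the schedules at once. On a given pair of worlds, at most two terms change their behaviour. So each sequence remains a schedule, and it now defines a stream $G_i$.

Let $w$ and $w'$ be distinguishable. If $wR_iw'$, then infinitely many nodes of $G_i$ favour $w$, so every node favouring $w'$ is overridden. Otherwise only finitely many nodes favour $w$ and, by totality, infinitely many favour $w'$. One of the latter is not overridden. Indistinguishable worlds are tied by every P-graph. Thus $G_i$ induces $R_i$. The union of the $G_i$, with no priorities between different streams, induces the intersection. ∎

We can now characterise the representable models. The idea is to cut the complement of the relation into closed pieces, and to build for each piece a stream that rejects exactly the pairs in it.

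**Theorem 8.** *A model $\langle W,\le,v\rangle$ is representable iff $\le$ is a $G_\delta$ subset of $W\times W$. In that case it is induced by a disjoint union of countably many streams with pairwise non-equivalent nodes.*

*Proof.* $\Rightarrow$: For $G=\langle\Phi,\prec\rangle$, the relation $\le_G$ equals
$$\bigcap_{\varphi\in\Phi}\Big(\big([\![\varphi]\!]\times W\big)\cup\big(W\times[\![\neg\varphi]\!]\big)\cup\bigcup_{\psi\prec\varphi}[\![\psi]\!]\times[\![\neg\psi]\!]\Big),$$
which is a countable intersection of open sets.

$\Leftarrow$: If $w$ and $w'$ are indistinguishable, every open set containing $(w,w)$ contains $(w,w')$. Since $\le$ is reflexive and $G_\delta$, it contains all such pairs. Write its complement as a union of closed sets $F_0,F_1,\dots$. The complement is then also the union of the countably many closed sets
$$C=F_n\cap\big([\![\neg\ell]\!]\times[\![\ell]\!]\big),$$
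where $\ell$ ranges over the literals.

Fix one such $C$. The relation $R=(W\times W)\setminus C$ is total and contains all indistinguishable pairs. By Proposition 7, it suffices to find a schedule for $R$.

Call a sentence *safe* if there is no $(u,u')\in C$ such that it favours $u$ over $u'$. Take a sequence of safe sentences in which each safe sentence occurs infinitely often. If $(w,w')\in C$, then no term favours $w$ over $w'$.

Now let $w$ and $w'$ be distinguishable, with $(w,w')\notin C$. As $C$ is closed, there are sentences $\alpha$ and $\beta$ such that $[\![\alpha]\!]\times[\![\beta]\!]$ contains $(w,w')$ and misses $C$. After conjoining a literal to $\alpha$, we may assume $w'\nvDash\alpha$. Then
$$\theta=\alpha\vee(\ell\wedge\neg\beta)$$
favours $w$ over $w'$.

To see that $\theta$ is safe, let $(u,u')\in C$ and $u\vDash\theta$. Since $u\nvDash\ell$, we have $u\vDash\alpha$, and therefore $u'\nvDash\beta$. Since $u'\vDash\ell$, it follows that $u'\vDash\theta$. So infinitely many terms favour $w$ over $w'$, and the sequence is a schedule for $R$. ∎

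Theorem 8 treats the valuation as given. Liu's representation theorem starts from a frame $\langle W,\le\rangle$ and chooses the valuation as well. With an unlimited supply of symbols, every preorder is then induced by a flat graph: take one symbol for each set $\{u:u\le w\}$. Over our countable $P$, the matter is set-theoretic. Call a frame *representable* if some valuation makes it a representable model, and call any set of the form $A\times B$ a *rectangle*.

**Theorem 9.** *For an infinite cardinal $\kappa$, the following are equivalent.*

1. *Every preorder on a set of size $\kappa$ is a representable frame.*
2. *Every partial order on a set of size $\kappa$ with no three-element chain is a representable frame.*
3. *Every subset of $\kappa\times\kappa$ is a countable intersection of countable unions of rectangles.*

*Proof.* Clearly 1 implies 2.

Assume 2 and let $S\subseteq\kappa\times\kappa$. Order $\kappa\times\{0,1\}$ by putting $(\alpha,0)<(\beta,1)$ iff $(\alpha,\beta)\in S$, with no other strict comparisons. By Theorem 8, this order is a countable intersection of countable unions of rectangles. Restricting it to $(\kappa\times\{0\})\times(\kappa\times\{1\})$ gives the same description of $S$.

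Assume 3 and write a given preorder as $\bigcap_n\bigcup_kA_{nk}\times B_{nk}$. Choose a valuation under which each $A_{nk}$ and each $B_{nk}$ is the extension of a symbol. The preorder is then $G_\delta$, and Theorem 8 applies. ∎

By condition 2, restricting attention to well-founded frames changes nothing. Condition 3 was studied by Kunen (1968) and Rao (1969). We quote the following theorem of Kunen (see also Miller 1979): if $\aleph_2$ Cohen reals are added to a model of GCH, then $2^{\aleph_0}=\aleph_2$ and the usual ordering of $\omega_2$ is not in the $\sigma$-algebra generated by the rectangles.

**Corollary 10.** *Consider the statement that every preorder of infinite size $\kappa$ is a representable frame.*

1. *It holds for $\kappa\le\aleph_1$ and fails for $\kappa>2^{\aleph_0}$.*
2. *For $\kappa=2^{\aleph_0}$ it is independent of ZFC, provided ZFC is consistent.*
3. *If only well-founded P-graphs are allowed, it holds exactly for $\kappa=\aleph_0$.*

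*Proof.* 1. For $\kappa\le\aleph_1$ we recall the argument of Kunen and Rao. Every ordinal below $\kappa$ is countable. So the complement of any $S\subseteq\kappa\times\kappa$ is a countable union of sets $\{(g(\beta),\beta):\beta\in\operatorname{dom}g\}$, with $g$ a partial function, and of converses of such sets. Fix an injection $\iota:\kappa\to2^\omega$. The complement of the set given by $g$ is the union of $\kappa\times(\kappa\setminus\operatorname{dom}g)$ and the rectangles
$$\{\alpha:\iota(\alpha)(n)=e\}\times\{\beta\in\operatorname{dom}g:\iota(g(\beta))(n)\ne e\},\qquad n\in\omega,\ e\in\{0,1\}.$$
This gives condition 3 of Theorem 9. For $\kappa>2^{\aleph_0}$, any valuation leaves two worlds indistinguishable, so an antichain of size $\kappa$ is not representable.

2. Under the continuum hypothesis, item 1 applies. In Kunen's model, $\langle\omega_2,\le\rangle$ is not representable, by Theorem 8.

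3. The flat graph described above represents any countable preorder. Now suppose that a well-founded graph induces an uncountable well-order. By Fact 4, the order is lexicographic. We claim that, along a strictly increasing $\omega_1$-sequence of worlds, each node is eventually constant. By induction, the countably many earlier nodes are all constant from some countable index on, and after that index the node can change value at most once. Since there are only countably many nodes, the worlds are eventually tied, a contradiction. ∎

## Deriving P-Graphs from Total Preorders and AGM Revisions

The graphs of Theorem 8 contain many incomparable nodes, even when the model is total. We show that in compact models this can be avoided. For a relation $K$, a *$K$-path* is a sequence in which all consecutive pairs belong to $K$. The key step is a recurrence argument.

**Proposition 11.** *Let $\le$ be a $G_\delta$ preorder on a compact metrisable space $W$, and let $K$ be a compact subset of its strict part. Then the lengths of $K$-paths are bounded.*

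*Proof.* Suppose not. By compactness, the two-sided infinite $K$-paths form a non-empty closed subset of $W^{\mathbb Z}$. This set is invariant under the shift $T$, where $(Tz)_i=z_{i+1}$. By Zorn's lemma it has a minimal non-empty closed invariant subset $Z$.

Fix $z\in Z$. The cluster points of the sequence $(T^nz)_{n\ge1}$ form a non-empty closed invariant set, so this sequence is dense in $Z$. The same holds for $(T^{-n}z)_{n\ge0}$. The sets
$$\{y\in Z:z_1\le y_0\}\qquad\text{and}\qquad\{y\in Z:y_0\le z_0\}$$
are $G_\delta$ and contain the first and the second sequence, respectively. By Baire's theorem they meet. Hence $z_1\le z_0$, which contradicts $(z_0,z_1)\in K$. ∎

**Theorem 12.** *A representable compact model whose relation is a total preorder is induced by a linear P-graph.*

*Proof.* By Theorem 8 and totality, $<$ is $F_\sigma$. Write it as an increasing union of compact sets $K_n$. Let $\Theta_n$ consist of the sentences that favour $b$ over $a$ for no $(a,b)\in K_n$.

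We claim that if $w\le w'$ and $w\ne w'$, then for every $n$ some member of $\Theta_n$ favours $w$ over $w'$. Let $K'=K_n\cup\{(w,w')\}$. A $K'$-path cannot use the edge $(w,w')$ twice, since the part between two consecutive uses would give $w'<w$. By Proposition 11, there is therefore an $L$ such that no $K'$-path has $L$ edges.

The set $K'$ is a decreasing intersection of clopen relations. By compactness, one of them, say $D$, also has no path with $L$ edges. Let $h(x)$ be the largest number of edges in a $D$-path ending at $x$. Projections of clopen subsets of $W\times W$ are clopen, so each set $\{x:h(x)\ge j\}$ is clopen, by induction on $j$. Moreover, $h$ strictly increases along the edges of $D$. A sentence defining $\{x:h(x)\le h(w)\}$ therefore proves the claim.

Form a list with one block for each $n$, containing the members of $\Theta_n$. Order each block linearly in any way, and give blocks with larger $n$ priority. Make the nodes distinct using Fact 5, and call the result $G$. On any given pair of worlds, this last step affects at most two blocks.

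Let $w\ne w'$. If $w\le w'$, then all but finitely many blocks contain a node favouring $w$, so $w\le_Gw'$. Otherwise $(w',w)\in K_n$ for all large $n$. Then every sufficiently high block contains a node favouring $w'$ and none favouring $w$. Such a node is not overridden, so $w\not\le_Gw'$. ∎

For orders given by spheres we can do better and obtain a single stream. We shall approximate the spheres by sentences. This eventually gets every strict preference right, but it may also break a tie in the same direction forever. To prevent that, we perturb the score of each world by an amount determined by its latest correction.

**Proposition 13.** *Fix $W$ and $v$. Let $S_0,S_1,\dots$ be subsets of $W$ that are pairwise comparable under inclusion, each of them both $F_\sigma$ and $G_\delta$. Put $w\le w'$ iff every $S_i$ that contains $w'$ contains $w$. Then $\le$ is induced by a stream.*

*Proof.* Let $b_i$ be the indicator function of $S_i$. It is the pointwise limit of indicator functions $b_{i,n}$ of definable sets, by the following standard construction. Write $S_i=\bigcup_kA_k$ and $W\setminus S_i=\bigcup_kB_k$, with $A_k$ and $B_k$ closed. Write these as decreasing intersections of definable sets $A_{k,n}$ and $B_{k,n}$. Then let $b_{i,n}$ be the indicator function of $\bigcup_{k\le n}\big(A_{k,n}\setminus\bigcup_{j<k}B_{j,n}\big)$.

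Define
$$f(w)=\sum_i2^{-i}b_i(w),\qquad f_n(w)=\sum_{i<n}2^{-i}b_{i,n}(w).$$
Since the $S_i$ form a chain, $w\le w'$ iff $f(w)\ge f(w')$. Let $c_n(w)$ be the least $i<n$ with $b_{i,n}(w)\ne b_{i,n+1}(w)$, or $n$ if there is none. For each $w$, we have $f_n(w)\to f(w)$ and $c_n(w)\to\infty$. For a literal $\ell$ over $p_0,\dots,p_n$, put
$$f_{n,\ell}(w)=\begin{cases}f_n(w)+2^{1-c_n(w)}&\text{if }w\vDash\ell,\\ f_n(w)-2^{1-c_n(w)}&\text{otherwise.}\end{cases}$$

Each $f_{n,\ell}$ takes finitely many values, each on a definable set. For every $n$, every such $\ell$ and every value $t$ of $f_{n,\ell}$, list a sentence defining $\{w:f_{n,\ell}(w)\ge t\}$. Infinitely many terms of this list favour $w$ over $w'$ iff
$$f_{n,\ell}(w)>f_{n,\ell}(w')\quad\text{for infinitely many pairs }(n,\ell).\tag{$*$}$$
We show that the list is a schedule for $\le$. As $n$ grows, $f_{n,\ell}(w)$ tends to $f(w)$ uniformly in $\ell$. So $(*)$ holds if $w<w'$ and fails if $w'<w$.

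It remains to prove $(*)$ when $w$ and $w'$ are tied and some literal $\ell$ favours $w$ over $w'$. Put $m_n=\min(c_n(w),c_n(w'))$. There are arbitrarily large $n$ such that $m_k\ge m_n$ for all $k\ge n$: minimise $m_n$ over a tail of the sequence. Take such an $n$, large enough for $f_{n,\ell}$ to be defined.

For $i<m_n$, neither $b_{i,k}(w)$ nor $b_{i,k}(w')$ changes from $k=n$ on. As the worlds are tied,
$$b_{i,n}(w)=b_i(w)=b_i(w')=b_{i,n}(w').$$
Hence $|f_n(w)-f_n(w')|<2^{1-m_n}$, and
$$f_{n,\ell}(w)-f_{n,\ell}(w')\ \ge\ f_n(w)-f_n(w')+2^{1-m_n}\ >\ 0.$$
This proves $(*)$. Proposition 7 now gives the stream. ∎

The sets that are both $F_\sigma$ and $G_\delta$ are those that learning theory calls decidable in the limit (Kelly 1996). They are precisely the spheres that a belief base can supply.

**Theorem 14.** *For a compact total preference model, the following are equivalent.*

1. *It is representable.*
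2. *It has countably many spheres, each both $F_\sigma$ and $G_\delta$.*
3. *It is induced by a stream.*

*Proof.* Proposition 13 shows that 2 implies 3, and 3 clearly implies 1.

Assume 1. Each sphere is a section of $\le$, and so is $G_\delta$ by Theorem 8. If $S_w\ne W$, choose $w'$ minimal outside $S_w$. Then $W\setminus S_w=\{u:w'\le u\}$ is also $G_\delta$. So far we have not used compactness. Finally, $<$ is a well-founded $F_\sigma$ relation on a compact metrisable space. By the boundedness theorem, there are only countably many levels. ∎

Well-founded graphs induce a much smaller class of these models.

**Theorem 15.** *A compact total preference model is induced by a well-founded P-graph iff its indifference relation is closed and all its spheres are open.*

*Proof.* $\Rightarrow$: By Fact 4, the order is lexicographic for a well-order $\lhd$ on the nodes. Indifference is agreement on all nodes, which is a closed relation.

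Suppose that a sequence of worlds $x_n$ outside a sphere converges to a world $x$ inside it. Since the levels are well-ordered, we may pass to a subsequence with $x<x_0\le x_1\le\cdots$. Let $\theta_n$ be the first node separating $x$ and $x_n$. In a lexicographic order, the worlds that agree with $x$ on an initial segment of the nodes form a convex set. Hence $\theta_{n+1}\unlhd\theta_n$. So $\theta_n$ is eventually constant, which contradicts $x_n\to x$.

$\Leftarrow$: For each sphere, choose a definable subset that meets its last level. Different spheres receive different sets, so there are countably many levels. List them in increasing order as $L_\alpha$, for $\alpha<\lambda$.

The quotient of $W$ by the closed indifference relation is a countable compact Hausdorff space. It therefore has a base of clopen sets. Since spheres are open, there is a sentence $\theta_\alpha$ whose extension is a union of levels, includes $L_\alpha$, and is contained in $\bigcup_{\gamma\le\alpha}L_\gamma$. Put $\theta_\alpha\prec\theta_\beta$ iff $\alpha<\beta$. No node separates tied worlds. If $w\in L_\alpha$ and $w'\in L_\beta$ with $\alpha<\beta$, then the first separating node is $\theta_\alpha$, and it favours $w$. ∎

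We now turn to revision functions. Let $*$ be an *AGM revision* of a consistent theory $B$, that is, a function satisfying the eight AGM revision postulates at $B$. A P-graph $G$ *generates* $*$ if, for each consistent $\varphi$, the theory of $\mathit{Min}_{\le_G}[\![\varphi]\!]$ in $\Omega$ is $B*\varphi$. Here we do not require the order on worlds to be well-founded.

**Theorem 16.** *Every AGM revision of a consistent theory in $\mathcal L_0(P)$ is generated by a stream that induces a total preorder on $\Omega$.*

*Proof.* By Grove's (1988) theorem, there is a chain of subsets of $\Omega$ with the following property. For each consistent $\varphi$, the chain has a smallest member $U_\varphi$ that meets $[\![\varphi]\!]$, and $B*\varphi$ is the theory of $U_\varphi\cap[\![\varphi]\!]$.

Let $T_\varphi$ be the closure of $U_\varphi$. The sets $T_\varphi$ form a countable chain, and closed subsets of $\Omega$ are both $F_\sigma$ and $G_\delta$. By Proposition 13, the total preorder $\le$ that they define is induced by a stream.

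If $T_\psi$ meets the open set $[\![\varphi]\!]$, then so does $U_\psi$, and hence $T_\varphi\subseteq T_\psi$. It follows that $\mathit{Min}_\le[\![\varphi]\!]=T_\varphi\cap[\![\varphi]\!]$. This set is the closure of $U_\varphi\cap[\![\varphi]\!]$, so it has the same theory. ∎

## Negative Results

One might hope to avoid the infinite regress in Theorem 16, perhaps by using partial priorities. This is impossible even for a familiar operator. Let $B_0$ be the theory generated by $\{\neg p:p\in P\}$. Following Dalal (1988), let $B_0*\varphi$ be the theory of the models of $\varphi$ with the fewest true symbols. This is an AGM revision, given by $\Omega$ together with the spheres "at most $r$ symbols are true".

**Theorem 17.** *No well-founded P-graph generates Dalal's revision of $B_0$.*

*Proof.* Suppose that $G$ does. Tautologies and contradictions separate no worlds, so we delete them from $G$. Some node remains, since $B_0*\top=B_0$ contains non-tautologies. Let $\theta$ be a $\prec$-minimal node, and extend $\prec$ to a well-order in which $\theta$ comes first.

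The sentence $\neg\theta$ has a model with finitely many true symbols, say $k$. Let $\gamma$ be a conjunction of $k+1$ distinct symbols that do not occur in $\theta$, and put $\varphi=\theta\to\gamma$. Then $\varphi$ has a model with $k$ true symbols, while every model of $\varphi\wedge\theta$ has more. Thus $\neg\theta\in B_0*\varphi$.

Now go through the nodes in order, keeping each one that is consistent with $\varphi$ and the nodes already kept. The node $\theta$ is kept. By compactness, some world $w$ satisfies $\varphi$ and all the kept nodes. If another $\varphi$-world differs from $w$ on some node, then the first such node favours $w$. By Fact 4, $w\in\mathit{Min}_{\le_G}[\![\varphi]\!]$. But $w\vDash\theta$, a contradiction. ∎

We next ask whether an agent who has a belief base still has one after revising. Write $\le'$ for the result of revising $\le$ by $\varphi$, and $N$ for $\mathit{Min}_\le[\![\varphi]\!]$. We consider the three operators that Chandler and Booth (2023) call elementary.

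- *Lexicographic revision* (Nayak, Pagnucco and Peppas 2003) puts all $\varphi$-worlds strictly below all other worlds, and keeps the order within each group.
- *Natural revision* (Boutilier 1993) puts $w\le'w'$ iff either $w\in N$, or $w\le w'$ and $w,w'\notin N$.
- *Restrained revision* (Booth and Meyer 2006), on total models, makes $N$ the lowest level. Among the other worlds, it keeps all strict preferences and breaks ties in favour of $\varphi$.

**Proposition 18.** *Lexicographic revision preserves the representability of preference models. Natural revision preserves the representability of total preference models.*

*Proof.* Finite unions and intersections of $G_\delta$ sets are $G_\delta$. Lexicographic revision builds $\le'$ by these operations from $\le$ and from products of definable sets, so Theorem 8 applies.

In a total preference model, $N$ is either empty or the intersection of $[\![\varphi]\!]$ with a sphere. By the part of the proof of Theorem 14 that does not use compactness, both $N$ and $W\setminus N$ are $G_\delta$. Hence so is the naturally revised relation $(N\times W)\cup\big({\le}\cap(W\setminus N)^2\big)$. ∎

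The remaining cases fail, and the failures already follow from the postulates below (Darwiche and Pearl 1997; Boutilier 1993; Booth and Meyer 2006; Jin and Thielscher 2007).

- **(Faith)** If $[\![\varphi]\!]\ne\emptyset$, then $\mathit{Min}_{\le'}W=N$.
- **(CB)** The relations $\le$ and $\le'$ agree on $W\setminus N$.
- **(DP-2)** The relations $\le$ and $\le'$ agree on $[\![\neg\varphi]\!]$.
- **(Ind)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w\le w'$, then $w<'w'$.

Souza, Moreira and Vieira (2019) show that no transformation of P-graphs satisfies both Faith and CB. Their argument uses two models that share a graph before revision and need different graphs afterwards. Each revised model does have a graph. In the next theorem there is only one model, and its revision has no graph at all.

**Theorem 19.** *There is a flat P-graph, with a decidable set of nodes, that induces a preference model on $\Omega$ with the following property. No preorder on $\Omega$ that satisfies Faith and CB for its revision by $p_0$ is induced by a P-graph.*

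*Proof.* Write a valuation as $(i,x)$, where $i$ is the value of $p_0$ and the sequence $x\in2^\omega$ lists the values of the other symbols. For a finite binary word $s$, let $\gamma_s$ be the conjunction of literals saying that $x$ begins with $s$. Take the flat graph whose nodes are $\neg p_0$ and, for every word $s$, the sentences $\gamma_{s1}$ and $\neg\gamma_{s10}$.

In the induced preorder, $(i,x)\le(j,y)$ iff $i\le j$ and $x\sqsubseteq y$. Here $x\sqsubseteq y$ means that

- (a) every prefix of $y$ that ends in $1$ is a prefix of $x$, and
- (b) every prefix of $x$ that ends in $10$ is a prefix of $y$.

Let $E$ be the set of sequences that are eventually $0$. Suppose that $x\sqsubseteq y$ and $x\ne y$. By (a), $y\in E$. By (b), $x$ is eventually constant. If $x$ were in $E$, then (a) and (b) would force $x$ and $y$ to have their $1$s in the same positions. So $x$ is eventually $1$. Consequently $\sqsubseteq$ is a partial order with no three-element chain, and $\le$ is well-founded.

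Conversely, if $y=s000\cdots$, then $s111\cdots\sqsubseteq y$. It follows that
$$N=\mathit{Min}_\le[\![p_0]\!]=\{(1,y):y\notin E\}.$$

Let $\le'$ be a preorder satisfying Faith and CB. If $y\in E$, then neither $(0,y)$ nor $(1,y)$ is in $N$, so CB gives $(0,y)\le'(1,y)$. If $y\notin E$, then Faith makes $(1,y)$ minimal and $(0,y)$ non-minimal. A world weakly below a minimal world is itself minimal, so $(0,y)\not\le'(1,y)$. Therefore
$$E=\{y:(0,y)\le'(1,y)\}.$$

If $\le'$ were induced by a P-graph, then by Theorem 8 the set $E$ would be a continuous preimage of a $G_\delta$ set, and hence $G_\delta$. But $E$ is countable and dense in $2^\omega$, which contradicts Baire's theorem. ∎

On total models, an obstacle arises from Ind, which forces ties to be broken. Let $Q=\{q_0,q_1,\dots\}$ enumerate, without repetition, the valuations with finitely many true symbols. Let $M_Q$ be the total preference model on $\Omega$ in which $q_0<q_1<\cdots$ and all the remaining worlds form one last level. Its spheres are $\Omega$ and countably many finite sets, so by Theorem 14 it is induced by a stream.

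**Theorem 20.** *Let $\le'$ be a preorder on $\Omega$ that is induced by a P-graph and satisfies DP-2 and Ind for the revision of $M_Q$ by $p_0$. Then, for each $p_0$-world $u\notin Q$, only finitely many $\neg p_0$-worlds $w$ satisfy $w\le'u$.*

*Proof.* By Theorem 8, the set $A=\{w\in[\![\neg p_0]\!]:w\le'u\}$ is $G_\delta$. Every world outside $Q$ is tied with $u$ in $M_Q$, so Ind gives $A\subseteq Q$. By DP-2 and transitivity, $A$ is an initial segment of $Q\cap[\![\neg p_0]\!]$. If $A$ were infinite, it would be the whole of this set. That set is countable and dense in the Cantor space $[\![\neg p_0]\!]$, so it is not $G_\delta$. ∎

Thus an agent in state $M_Q$ who obeys DP-2 and Ind can keep a belief base only by abandoning infinitely many strict preferences $q<u$ with $q\vDash\neg p_0$. Restrained revision satisfies both postulates and retains all of these preferences. Natural revision satisfies Faith and CB. We conclude the following.

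**Corollary 21.** *Lexicographic revision preserves representability on all preference models. Natural revision preserves it on total preference models, but not on all preference models. Restrained revision does not preserve it even on total preference models. Both counterexamples have $\Omega$ as their set of worlds.*

## Related Work

The lexicographic lifting of Definition 1 goes back to Andréka, Ryan and Schobbens (2002). Liu (2011) applies it to propositions and proves the representation theorem that Theorem 9 examines. The work closest to ours is that of Souza and Moreira (2019). For finite $P$, they show that every preorder on a set of valuations is induced by a P-graph. They also recover Faith and CB by attaching to each graph a sentence that specifies the possible worlds. Theorem 8 gives the exact extent of their representation result for countable $P$. Theorem 19 shows that their remedy does not extend to infinite graphs, since its set of worlds is fixed and is specified by $\top$.

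Nebel (1992) and del Val (1994) relate base revision to AGM-style revision under finiteness assumptions, and Weydert (1992) generalises Nebel's construction to wider classes of priority orders. That every AGM revision comes from some ordering of sentences is classical (Gärdenfors and Makinson 1988), but an entrenchment ordering is not lifted to worlds lexicographically. For finite alphabets, histories of lexicographic revisions represent all total preorders (see Liberatore 2023). Theorems 14 and 16 give the counterpart for countable alphabets, with histories of length $\omega$. Infinite sequences of upgrades were also studied by Baltag and Smets (2009), who ask whether beliefs stabilise along them. Lehmann and Magidor (1992) show that some preferential consequence relations need ill-founded orders on states. The obstruction in Theorem 17 is different, since Dalal's order on worlds is well-founded.

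The facts about rectangles used in Corollary 10 are due to Kunen (1968) and Rao (1969); see also Bing, Bledsoe and Mauldin (1974). Our contribution there is the equivalence with representation by P-graphs. Harrington, Marker and Shelah (1988) represent Borel total preorders lexicographically by well-ordered lists of Borel sets. Theorem 12 is an analogue for $G_\delta$ total preorders in which the sets must be defined by sentences. Theorem 15 shows that the list then cannot always be well-ordered.

## Conclusion

Over a countable language, P-graphs with arbitrary priority orders induce exactly the models whose relation is $G_\delta$. Streams already suffice for all representable compact total preference models and for all AGM revisions of consistent theories, while well-founded graphs suffice for neither. The representable belief states are not closed under natural or restrained revision. In this setting, therefore, the choice of an iterated revision policy can determine whether an agent continues to have a belief base.

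We leave two questions open. The first is to extend Theorem 15 by characterising the partial preference models that are induced by well-founded graphs. The second is whether the linear graph of Theorem 12 can always be taken to be a stream when the order on worlds is not well-founded.
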